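# Does Anything Go in Neural Architectures? An Exact No-Free-Lunch Theorem for Expressivity, Convergence, and Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract** Architecture search presumes that a network's graph says something about how well it fits, how fast it trains and how well it generalizes. We ask what can be said without assumptions on the data. We study graphs whose edges are ReLU layers, skip connections or zeros, in the infinite-width limit governed by the neural tangent kernel (NTK).

First, the kernel remembers the graph. Two architectures have the same NTK, up to scale and an additive constant, exactly when they are equivalent under an explicit graph reduction. Cells with $H+1$ nodes form $3^{H^2/2-O(H)}$ classes.

Second, among inequivalent architectures anything goes. Assign to each a final training loss, a convergence time and a test error, or entire training and test curves. One classification task realizes all the assignments, to any accuracy and in common units, with training and test data drawn i.i.d. from the same distribution. Any finite collection of assignments can share one input distribution, with labels that differ on an arbitrarily small set. The no-free-lunch theorem for black-box optimization therefore applies to architecture search itself.

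## 1 Introduction

Neural architecture search (NAS) explores a large space of graphs, and theory is often asked to identify the promising ones. Chen, Huang and Wang (2023) studied three aspects of this question together. From estimates at initialization and experiments on 729 cells, they concluded that expressivity favors deep, narrow graphs, while convergence and generalization favor wide, shallow ones. They called the conflict "no free lunch".

Their convergence and generalization analysis uses the kernels of wide networks. Yet ReLU networks of different depths, with or without residual connections, have essentially the same reproducing kernel Hilbert space (RKHS). This raises a first question.

*Q1: How much of an architecture's graph survives in the wide limit?*

A trade-off seen on a benchmark could come from the architectures or from the data. Separating the two requires knowing which benchmark results are possible.

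*Q2: Which combinations of expressivity, convergence and generalization can occur across an architecture space? Does any relation among them hold for every task?*

We answer both questions in the wide limit.

- **Rigidity.** The NTK and the neural network Gaussian process (NNGP) kernel each determine the graph up to an explicit equivalence (Theorem 4.1).
- **Anything goes.** Inequivalent architectures can simultaneously follow arbitrary test curves and arbitrary training curves of the form that gradient flow permits (Theorem 4.3). In particular, the three aspects can be prescribed independently for every architecture (Corollary 4.4).
- **No free lunch for search.** There is a family of tasks on which every search strategy performs like random search, even when helped by any label-free or minibatch proxy (Corollary 4.5).

## 2 Related Works

### 2.1 Theory-guided Search and No-Free-Lunch Theorems

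Training-free NAS ranks graphs by statistics at initialization (Mellor et al., 2021; Abdelfattah et al., 2021). Xiao et al. (2020) relate depth to trainability and generalization. Zhu et al. (2022) bound NTK eigenvalues over a space of activations and skip connections. These works do not describe which joint outcomes are attainable.

Wolpert (1996) showed that learners tie when their off-training-set errors are averaged over all targets. This does not say which tables of errors occur on a single task. Search algorithms tie when the set of objective functions is closed under permutations (Wolpert and Macready, 1997; Schumacher et al., 2001). That hypothesis is far from evident for NAS, where neighboring graphs share almost all their edges. We prove it for rounded test errors on equivalence classes.

Prescribing a curve has precedents for a single algorithm. Greenbaum et al. (1996) prescribe the convergence of GMRES. Chen, Min, Belkin and Karbasi (2021) prescribe the rises and falls of linear regression risk as features are added. Here one distribution controls the values of the curves for a whole architecture space.

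### 2.2 Kernels of Network Architectures

- **Wide limits.** We use the kernel recursions of Daniely et al. (2016), Jacot et al. (2018) and Yang (2020).
- **What kernels forget.** Up to parity conditions, the RKHS does not depend on depth or residual connections (Bietti and Bach, 2021; Chen and Xu, 2021; Belfer et al., 2021). If the activation can be chosen freely, one hidden layer can reproduce a deep network's kernel (Simon et al., 2022). We show that with ReLU fixed, the kernel itself retains the reduced graph.
- **Borrowed tools.** Our reduction is a weighted form of bisimulation (Larsen and Skou, 1991), and rigidity rests on a theorem of Ax (1971). We also use the familiar fact that nearly orthogonal inputs make a kernel act like a linear kernel with a ridge (El Karoui, 2010).

## 3 "Anything Goes" in Network Architectures

This section explains the results. Formal statements follow in Section 4.

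### 3.1 Graph Topology in the Wide Limit

Each node receives some share of its variance directly from the input, and other shares through ReLU layers applied to earlier nodes. These shares, recorded recursively, form the node's *type*. Merging nodes of equal type gives a reduced graph. The reduction forgets, for example, whether two layers read a shared subnetwork or two copies of it.

The kernel forgets nothing more. Each type contributes a function built from nested arccosines, and these functions turn out to be algebraically independent.

### 3.2 Prescribing Expressivity, Convergence, and Generalization

The construction has four kinds of inputs.

- **Sources** are close pairs with opposite labels. As a ReLU network slowly fits such a pair, it acquires a linear component that is visible far from the pair. The spacing sets the speed and the labels set the sign.
- **Screens** are fixed points at which the network must cancel this component. The cancellation depends nonlinearly on the kernel, so inequivalent architectures leave linearly independent remainders.
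- **Probes** carry almost all the probability. Predictions at the probes read the remainder, and the sample contains too few probes to correct it.
- **Quiet pairs** are much closer pairs with equal labels. They are fitted last and convert the remainder into training loss.

Changing only the source labels then controls every architecture separately.

**Implications.**

- Any architecture can beat all inequivalent rivals in all three aspects on one task, and lose in all three on another. Trade-offs among the measured aspects require assumptions on the data.
- Label-free indicators, including curvature and least kernel eigenvalues, cannot certify a ranking.
- Test curves can cross in any prescribed finite pattern, so partial training cannot certify one either.

## 4 Formal Results

Proofs are in Appendices A–C.

### 4.1 Problem Setup and Architecture Notations

We use the space of Chen et al. (2023). An architecture has nodes $0,\dots,H$ holding vectors in $\mathbb R^m$. Each pair $u<v$ carries a zero, a skip connection, or a layer $X\mapsto\sqrt{2/m}\,\mathrm{ReLU}(WX)$ with standard Gaussian $W$. Each node sums its incoming edges.

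A unit input $x\in\mathbb R^d$ enters through a frozen Gaussian embedding with entries of variance $1/m$. The output is a trained, standard Gaussian linear readout of node $H$. We delete nodes that lie on no input–output path and assume that a ReLU edge remains.

Let $S_{uv}$ count the paths from $u$ to $v$ that use only skip connections, with $S_{vv}=1$. Put
$$Q_{uv}=\sum_{k:\ u\to k\text{ is ReLU}}S_{kv}^2,\qquad \kappa(z)=\frac{\sin\theta+(\pi-\theta)z}{\pi},\quad\theta=\arccos z .$$
Then $\kappa'(z)=1-\theta/\pi$. As $m\to\infty$, the NNGP kernel and NTK at node $v$ are the following functions of $z=\langle x,x'\rangle$:
$$K_v=S_{0v}^2z+\sum_uQ_{uv}q_u\kappa(c_u)+B_v,\qquad \Theta_v=K_v+\sum_uQ_{uv}\kappa'(c_u)\Theta_u. \tag{1}$$
Here $q_v=K_v(1)$ and $c_v=K_v/q_v$. The constant $B_v$ comes from the positive mean of ReLU outputs. It is the sum of $S_{kv}S_{k'v}\sqrt{q_uq_{u'}}/\pi$ over ordered pairs of distinct ReLU edges $u\to k$ and $u'\to k'$.

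Training is square-loss gradient flow in this limit, with the initial output subtracted:
$$\partial_tf(t,x)=-\frac1N\sum_{l=1}^N\Theta(\langle x,x_l\rangle)\big(f(t,x_l)-y_l\big),\qquad f(0,\cdot)=0. \tag{2}$$
Here $\Theta=\eta\Theta_H+\eta'$, where $\eta>0$ is the learning rate and $\eta'\ge0$ is the rate of an optional output bias. Both may depend on the architecture. We take (1) and (2) as the model. The training loss is $L(t)=N^{-1}\sum_l(f(t,x_l)-y_l)^2$.

### 4.2 Rigidity of Architectures (for Section 3.1)

Set $a_v=S_{0v}^2/q_v$. Recursively, the **type** of $v$ is the pair $(a_v,p_v)$, where $p_v$ is the finitely supported function on types given by
$$p_v(\nu)=\sum_{u\text{ of type }\nu}Q_{uv}q_u/q_v .$$
The input has type $(1,0)$. Two architectures are **equivalent** if their output pairs $(a_H,p_H)$ are positive multiples of each other.

**Theorem 4.1** (The Kernel Determines the Graph). *For two architectures, of possibly different sizes, the following are equivalent:*

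1. *the architectures are equivalent;*
2. *their NNGP kernels agree up to a positive factor and an additive constant;*
3. *their NTKs agree up to a positive factor and an additive constant.*

Equivalent architectures therefore train identically on every dataset once $\eta$ and $\eta'$ are matched.

**Proposition 4.2** (Types and Classes).

*(a) In graphs without skip connections, two nodes have the same type exactly when their backward unfoldings into rooted trees are isomorphic.*

*(b) For $H\ge3$, the $3^{H(H+1)/2}$ cells contain at least $3^{(H-2)(H-3)/2}$ pairwise inequivalent architectures.*

### 4.3 Joint Analysis of the Three Aspects (for Section 3.2)

Fix $M$ architectures and an integer $J\ge1$. A **specification** consists of:

- continuous *margin curves* $g_{ij}:[0,\infty]\to\mathbb R$ with $g_{ij}(0)=0$, for $i\le M$ and $j\le J$;
- *loss curves* $\ell_i(\tau)=\sum_\lambda b_{i\lambda}e^{-\lambda\tau}$, which are finite sums with $\lambda>0$ and $b_{i\lambda}\ge0$.

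Every training curve of (2) that tends to zero has this form.

**Theorem 4.3** (Anything Goes). *Take $M$ pairwise inequivalent architectures with any learning rates, a finite set $\mathcal S$ of specifications, and $\varepsilon\in(0,1)$. There exist*

- *a finitely supported distribution $\mu$ on a unit sphere, and a sample size $N$,*
- *time units $t_1>0$ and $t_2\ge t_1/\varepsilon$, and a loss unit $0<L_0\le\varepsilon/N$,*
- *for each specification a labeling $y:\operatorname{supp}\mu\to\{\pm1\}$, with all labelings agreeing outside one set of probability at most $\varepsilon$,*

*such that the following holds with probability at least $1-\varepsilon$ over $N$ independent inputs from $\mu$. There are disjoint sets $\Omega_1,\dots,\Omega_J$, each of probability at least $(1-\varepsilon)/J$, such that for every specification, the networks trained on its labels satisfy*
$$\big|y(x)f_i(\tau t_1,x)-g_{ij}(\tau)\big|\le\varepsilon\qquad(x\in\Omega_j), \tag{3}$$
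$$\big|L_i(\tau t_2)/L_0-\ell_i(\tau)\big|\le\varepsilon, \tag{4}$$
*for all $i,j$ and all $\tau\in[\varepsilon,\infty]$.*

Inequivalence is necessary: with matched learning rates, equivalent architectures have identical curves.

Adapting the experimental measures of Chen et al. (2023), we measure expressivity by the training loss at a common time budget. We measure convergence by the time to reach a common loss threshold, and generalization by the gap between test and training error.

**Corollary 4.4** (Every Benchmark Occurs). *For pairwise inequivalent architectures, choose any numbers $E_i\in(0,1)$, $C_i>0$, $r_i\in[0,1]$ and $\varepsilon>0$. There are a task, a sample size, a threshold $L_0$, a time unit $t_2$ and a budget such that, with probability at least $1-\varepsilon$, each architecture $i$*

- *reaches training loss $L_0$ at time $(C_i\pm\varepsilon)t_2$;*
- *ends with training loss $(E_i\pm\varepsilon)L_0$;*
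- *ends with training error zero and test error $r_i\pm\varepsilon$.*

### 4.4 No Free Lunch for Architecture Search

Consider a randomized search procedure over $M$ pairwise inequivalent architectures. It knows the graphs, $\mu$, all training inputs, and the labels of the first $B$ examples. Its computation is unlimited. It adaptively queries distinct architectures and receives their test errors at convergence, rounded to the nearest multiple of $1/J$.

**Corollary 4.5** (All Search Strategies Tie). *For every $B,J$ and $\varepsilon>0$ there is a family of tasks, indexed by all tables in $\{0,1/J,\dots,1\}^M$, such that every procedure satisfies the following.*

*(a) On a uniformly random task, its sequence of answers is within total variation distance $\varepsilon$ of an i.i.d. uniform sequence.*

*(b) Let $J=2$, and let the table assign $0$ to one uniformly random architecture and $1/2$ to the rest. Then $q$ queries include the good architecture with probability at most $q/M+\varepsilon$.*

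By Proposition 4.2, finding a nearly perfect cell among cells at chance level can require $3^{H^2/2-O(H)}$ such queries.

## 5 Conclusion and Discussions

In the wide limit, architectures obey a dichotomy. Equivalent graphs differ only by a choice of learning rates. Inequivalent graphs can have any joint table of final losses, convergence times and test errors. Rankings that transfer between real benchmarks therefore reflect structure in those datasets.

The results have three limitations. They concern the NTK limit, with no width bound and no claim about feature learning. The tasks are adversarial, with large dimension, large samples and very close pairs. Finally, the prescribed training curves describe a late, low-loss phase, after the test margins have settled. We do not prescribe both families of curves on the same time scale.

## A Rigidity

### A.1 Proof of Theorem 4.1

We use the following result.

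**Theorem** (Ax, 1971). *If $y_1,\dots,y_j\in z\mathbb C[[z]]$ are linearly independent over $\mathbb Q$, with $j\ge1$, then $\mathbb C(y_1,\dots,y_j,e^{y_1},\dots,e^{y_j})$ has transcendence degree at least $j+1$ over $\mathbb C$.*

Write $T_v=\Theta_v/q_v$. By (1) and induction, $c_v$ and $T_v$ depend only on the type of $v$:
$$c_v=1+a_v(z-1)+\sum_\nu p_v(\nu)\big(\kappa(c_\nu)-1\big),\qquad T_v=c_v+\sum_\nu p_v(\nu)\kappa'(c_\nu)T_\nu. \tag{5}$$
Hence statement 1 implies statements 2 and 3.

List the distinct types in the two graphs as $\nu_1,\dots,\nu_r$, so that each depends only on earlier ones. Abbreviate $c_j=c_{\nu_j}$, $T_j=T_{\nu_j}$, $\kappa_j=\kappa(c_j)$ and $\theta_j=\arccos c_j$.

Since $\kappa(0)=1/\pi$ and $\kappa'(z)=1/2+\arcsin(z)/\pi$, both $\kappa$ and $\kappa'$ have nonnegative Taylor coefficients. So each $c_j$ is nonconstant, with nonnegative coefficients summing to one. In particular $c_j(0)\in[0,1)$, and all these functions are analytic at $0$. We work in the field of meromorphic germs there.

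**Lemma A.1.** *The functions $z,\kappa_1,\dots,\kappa_r$ are algebraically independent over $\mathbb C$. Adjoining $\sin\theta_1,\dots,\sin\theta_r$ to $F=\mathbb C(z,\kappa_1,\dots,\kappa_r)$ gives an extension of degree $2^r$.*

*Proof.* Suppose that $z,\kappa_1,\dots,\kappa_{j-1}$ are algebraically independent. In the polynomial ring they generate, (5) expresses $c_1,\dots,c_j$ as polynomials of degree one. These are distinct because the types are distinct. All equal $1$ at the point $(1,\dots,1)$.

At that point each $1+c_k$ equals $2$ and each $1-c_l$ equals $0$. So $1+c_k$ is proportional to no $1-c_l$ and to no other $1+c_l$. The prime $1+c_k$ therefore divides $1-c_k^2$ exactly once and divides no other $1-c_l^2$.

It follows that no nonempty product of distinct elements $1-c_k^2$ is a square in the fraction field. The square roots $\sin\theta_1,\dots,\sin\theta_j$ thus generate an extension of degree $2^j$, in which changing the sign of any one of them is an automorphism.

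Suppose that $\sum_{k\le j}n_k\theta_k$ is constant, with integer $n_k$. Then
$$\prod_{k\le j}(c_k+\mathrm i\sin\theta_k)^{n_k}\in\mathbb C .$$
Changing the sign of $\sin\theta_k$ inverts the $k$-th factor and fixes everything else. Hence $e^{2\mathrm in_k\theta_k}=1$, which forces $n_k=0$.

Ax's theorem now applies to $\mathrm i(\theta_k-\theta_k(0))$, for $k\le j$. Moreover,
$$e^{\mathrm i\theta_k}=c_k+\mathrm i\sin\theta_k,\qquad \theta_k=\pi-\frac{\pi\kappa_k-\sin\theta_k}{c_k}$$
are algebraic over $\mathbb C(z,\kappa_1,\dots,\kappa_j)$. That field therefore has transcendence degree $j+1$, completing the induction. The same divisibility argument in $\mathbb C[z,\kappa_1,\dots,\kappa_r]$ gives the last claim. ∎

Statement 2 implies statement 1 by comparing the coefficients of $z,\kappa_1,\dots,\kappa_r$ in (5).

Now assume statement 3. Let the output types be $(a,p)$ and $(\hat a,\hat p)$, with $T-\lambda\hat T$ constant for some $\lambda>0$. Put $e_j=p(\nu_j)-\lambda\hat p(\nu_j)$. By (5),
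$$\sum_je_j\,\frac{\pi\kappa_j-\sin\theta_j}{\pi c_j}\,T_j\in F .$$
Also by (5), $T_j$ is a nonzero element of $F(\sin\theta_1,\dots,\sin\theta_{j-1})$. If $j$ were the largest index with $e_j\ne0$, the display would put $\sin\theta_j$ in that field, contradicting Lemma A.1. Hence $p=\lambda\hat p$. What remains of $T-\lambda\hat T$ is $(a-\lambda\hat a)z$ plus a constant, so $a=\lambda\hat a$. ∎

### A.2 Proof of Proposition 4.2

(a) The unfolding of a node determines both its type and $q_v$. For the converse, use induction on the larger of the two depths. The input is the only node with $a_v\neq0$. For another node, let $n_\nu$ count its parents of type $\nu$. By induction, $\nu$ determines the parent's tree and its variance $q_\nu$. We have
$$p_v(\nu)=\frac{n_\nu q_\nu}{q_v},\qquad q_v=\Big(1-\frac1\pi\Big)\sum_\nu n_\nu q_\nu+\frac1\pi\Big(\sum_\nu n_\nu\sqrt{q_\nu}\Big)^2 .$$
If $v$ and $v'$ have equal types, then $n_\nu=\lambda n'_\nu$ with $\lambda=q_v/q_{v'}$. The second formula gives $\lambda^2=\lambda$. So the counts agree, and hence so do the trees.

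(b) Make $u\to v$ a ReLU edge when $v-u=1$ and a skip connection when $v-u\in\{2,3\}$. Leave the other $(H-2)(H-3)/2$ edges free. We recover the graph from its equivalence class.

The type of node $v$ has recursion depth $v$, and the deepest type in the support of $p_v$ is that of node $v-1$. So the class determines every pair $(a_v,p_v)$ up to scale.

Suppose the graph on nodes before $v$ is known. Their variances are then known too. Since $Q_{v-1,v}=1$ fixes the scale, we obtain $S_{0v}$ and every $Q_{uv}$.

Proceed through $k=v-1,\dots,1$, with $S_{k'v}$ already known for $k'>k$. From $Q_{k-1,v}$ we obtain
$$\mathbf 1[k-1\to v\text{ is ReLU}]+S_{kv}^2 .$$
If $v-k\le3$, then $S_{kv}$ is fixed by construction, and we read off the indicator. Otherwise $S_{kv}=\mathbf 1[k\to v\text{ is a skip}]+S'$, where $S'$ counts skip paths with at least two edges. This number is known, and $S'\ge1$ because $v-k$ is a sum of at least two terms from $\{2,3\}$. Since $(S'+1)^2\ge S'^2+3$, both indicators are determined. Finally, $S_{0v}$ determines whether $0\to v$ is a skip. ∎

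## B Anything Goes

### B.1 Kernel Properties and Screens

Each kernel $\Theta$ in (2) has nonnegative Taylor coefficients and satisfies
$$\Theta(0)>0,\qquad\gamma:=\Theta'(0)>0,\qquad\Theta(\cos\theta)=\Theta(1)-s\theta+O(\theta^2)\quad(\theta\downarrow0) \tag{6}$$
for some $s>0$. The first two properties follow from (1) by induction.

For the third, use $\kappa(\cos\theta)=1-\theta^2/2+O(\theta^3)$. Induction in (5) gives $\arccos c_v(\cos\theta)=\chi_v\theta+O(\theta^2)$ with $\chi_v>0$. Thus $\kappa'(c_v)=1-\chi_v\theta/\pi+O(\theta^2)$. Substituting in (1) proves (6), because some $Q_{uH}$ is positive.

By (6), $\Theta$ is not a polynomial. High entrywise powers of the Gram matrix of distinct, non-antipodal unit vectors tend to the identity. Hence the kernel matrix of such vectors is positive definite.

From here on, $\Theta_i$ denotes the kernel in (2) of architecture $i$. Write $\Theta_i^\circ=\Theta_i-\Theta_i(0)$. By Theorem 4.1, no two of these functions are proportional.

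For a matrix $P$ whose columns are linearly independent unit vectors, let $\Gamma_i=\Theta_i^\circ(P^\top P)$, applied entrywise. It is invertible, since $\Gamma_i\succeq\gamma_iP^\top P$. On the column span, define the symmetric operator
$$R_i=\frac{\gamma_i}{s_i}\big(I-\gamma_iP\Gamma_i^{-1}P^\top\big).$$

**Lemma B.1** (Screens). *There are such a matrix $P$ and a unit vector $u$ in its span for which $R_1u,\dots,R_Mu$ are linearly independent.*

*Proof.* By analyticity, choose $z\in(0,1)$ such that the ratios $\Theta_i^\circ(1)/\Theta_i^\circ(z)$ are distinct. Take mutually orthogonal blocks indexed by $j=0,\dots,M$. Block $j$ consists of $j+1$ unit vectors with pairwise inner product $z$. These vectors are linearly independent, so some unit $u$ in their span has the same positive inner product with all of them.

On block $j$, the entries of $P^\top R_iu$ equal a positive constant, independent of $j$, times
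$$\varphi_i(j)=1-\frac{\gamma_i(1+jz)}{\Theta_i^\circ(1)+j\Theta_i^\circ(z)} .$$
These rational functions have distinct poles. No pole cancels, because strict convexity gives $\Theta_i^\circ(z)<z\Theta_i^\circ(1)$. A nontrivial linear combination is therefore a nonzero rational function with numerator of degree at most $M$. It cannot vanish at all of $0,\dots,M$. ∎

### B.2 Training on Close Pairs

Fix one kernel, with feature map $\Phi$. Fix distinct, non-antipodal unit vectors $x_j$, called *sites*. Split some sites into pairs
$$x_j^\pm=\cos(\delta d_j)\,x_j\pm\sin(\delta d_j)\,u_j,$$
where $d_j>0$ and $u_j\perp x_j$ is a unit vector. Each point has a fixed label and a fixed positive empirical frequency.

For a pair with frequencies $w_j^\pm$ and labels $y_j^\pm$, put
$$w_j=w_j^++w_j^-,\qquad\tilde w_j=\frac{4w_j^+w_j^-}{w_j},\qquad\Delta_j=\frac{y_j^+-y_j^-}2,\qquad D_j=\frac{\Phi(x_j^+)-\Phi(x_j^-)}2 .$$
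Let $\bar y_j$ and $\bar\Phi_j$ be its frequency-weighted mean label and feature. For an unsplit site, $w_j,\bar y_j,\bar\Phi_j$ are its own frequency, label and feature. Write the solution of (2) as
$$f=\sum_j\alpha_j\bar\Phi_j+\delta^{-1}\sum_{j\text{ split}}\beta_jD_j .$$
Define $A_{lj}=\Theta(\langle x_l,x_j\rangle)$. For split $j$, define
$$B_{lj}=d_j\Theta'(\langle x_l,x_j\rangle)\langle x_l,u_j\rangle\quad(l\ne j),\qquad B_{jj}=sd_j\frac{w_j^+-w_j^-}{w_j}.$$

**Lemma B.2** (Close Pairs). *Fix $\tau_0>0$ and a unit vector $x$ different from every $\pm x_j$. Let $\delta\to0$.*

*(a) Uniformly over $\delta t\ge\tau_0$,*
$$\beta_j=\frac{\Delta_j}{sd_j}\big(1-e^{-sd_j\tilde w_j\delta t}\big)+o(1),\qquad A\alpha+B\beta=\bar y+o(1),$$
$$f(t,x)=\sum_j\alpha_j\Theta(\langle x_j,x\rangle)+\sum_{j\text{ split}}\beta_jd_j\Theta'(\langle x_j,x\rangle)\langle u_j,x\rangle+o(1).$$

*(b) Suppose every $\Delta_j=0$. Then $f(t,x)$ converges, uniformly over $t\ge0$, to the flow on the unsplit sites. Uniformly over $\delta t\ge\tau_0$,*
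$$L(t)/\delta^2=\sum_{j\text{ split}}\tilde w_j\,(B^\top A^{-1}\bar y)_j^2\,e^{-2sd_j\tilde w_j\delta t}+o(1).$$

*Proof.* Write the matrices $\langle\bar\Phi_l,\bar\Phi_j\rangle$, $\langle\bar\Phi_l,D_j\rangle$ and $\langle D_l,D_j\rangle$ as $A_\delta$, $\delta B_\delta$ and $\delta C_\delta$. Use Taylor expansion between different sites and (6) within a pair. This gives
$$A_\delta\to A,\qquad B_\delta\to B,\qquad C_\delta\to C=\operatorname{diag}(sd_j).$$

Let $W=\operatorname{diag}(w_j)$ and $\tilde W=\operatorname{diag}(\tilde w_j)$. The loss is exactly $r^\top Wr+\tilde r^\top\tilde W\tilde r$, where
$$r=A_\delta\alpha+B_\delta\beta-\bar y,\qquad\tilde r=\delta B_\delta^\top\alpha+C_\delta\beta-\Delta. \tag{7}$$
The flow is $\dot\alpha=-Wr$ and $\dot\beta=-\delta\tilde W\tilde r$. The loss decreases, so both residuals are bounded. The semigroups $e^{-A_\delta Wt}$ and $e^{-C_\delta\tilde Wt}$ decay exponentially, uniformly for small $\delta$. Variation of constants gives
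$$r(t)=-e^{-A_\delta Wt}\bar y+O\big(\delta\sup_t\|\tilde r\|\big), \tag{8}$$
$$\tilde r(t)=-e^{-\delta C_\delta\tilde Wt}\Delta-\delta\int_0^te^{-\delta C_\delta\tilde W(t-t')}B_\delta^\top Wr(t')\,dt'. \tag{9}$$
By (8), the last term of (9) is $O(\delta)$, uniformly in $t$. The linear system (7) for $(\alpha,\beta)$ has an invertible, block-triangular limit. Solving it gives the first two formulas in (a), and Taylor expansion gives the third.

If $\Delta=0$, then $\tilde r=O(\delta)$, so the error in (8) is $O(\delta^2)$. Equation (7) gives $\beta=O(\delta)$ and $\alpha=A^{-1}(I-e^{-AWt})\bar y+o(1)$, which is the unsplit flow.

Finally, insert (8) into (9) and use $\int_0^\infty We^{-AWt'}dt'=A^{-1}$. For $\delta t\ge\tau_0$ this yields
$$\tilde r/\delta=e^{-C\tilde W\delta t}B^\top A^{-1}\bar y+o(1),\qquad r=O(\delta^2).$$
The formula for the loss follows. ∎

### B.3 Proof of Theorem 4.3

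**Step 1: Encoding the specifications.** Introduce a *channel* for each $j\le J$. Introduce another for each pair $(i,\lambda)$, where $\lambda$ is an exponent occurring in $\mathcal S$. For $c=(i,\lambda)$, put $d_c=\lambda/(2s_i)$.

Give each channel $c$ its own orthogonal copy of the configuration in Lemma B.1, with distinguished vector $u_c$. Let $P$ now contain all these *screen* vectors, and let $V$ be their span. Since $\Theta_i^\circ(0)=0$, the operators $R_i$ are block diagonal. By symmetry and Lemma B.1, the linear map
$$U\in V\ \longmapsto\ \big(\langle R_iU,u_c\rangle\big)_{i,c}$$
is onto.

Apply the Weierstrass theorem in the variable $e^{-s_i\tau}$. Because $g_{ij}(0)=0$, there is an integer $k_0$ such that every specification has coefficients $h_{ijk}$ with
$$\sup_{\tau\in[0,\infty]}\Big|g_{ij}(\tau)-\sum_{k=1}^{k_0}h_{ijk}(1-e^{-s_ik\tau})\Big|\le\varepsilon/2. \tag{10}$$
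For each specification, choose $U_1,\dots,U_{k_0}\in V$ such that
$$\rho\langle R_iU_k,u_j\rangle=h_{ijk},\qquad\rho\,d_c\langle R_iU_k,u_c\rangle=\sqrt{b_{i\lambda}}\ \mathbf 1[k=1,\ i=i']\quad\text{for }c=(i',\lambda). \tag{11}$$
Fix an orthonormal basis of $V$. Take one $\rho>0$, common to all specifications, so large that every coordinate of every $U_k$ lies in $[-1,1]$.

**Step 2: The distribution.** Let $n$ be large, $N=\lceil n^{3/2}\rceil$ and $w_0=n^{-5/4}$. A *fresh* vector means a new unit vector orthogonal to $V$ and to all other fresh vectors. The support of $\mu$ consists of the following points.

1. *Screens.* These are the columns of $P$, labeled $+1$.
2. *Sources.* For each $k\le k_0$ and each basis vector $e$ of $V$, take $n$ pairs $\cos(k\delta)\omega\pm\sin(k\delta)e$ with fresh centers $\omega$. Label each pair $\pm\Delta$, with $\Delta\in\{\pm1\}$. Choose the $n$ signs so that their mean is within $2/n$ of $\langle U_k,e\rangle$.
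3. *Quiet pairs.* For each $c=(i,\lambda)$, take $\cos(d_c\delta')\omega_c\pm\sin(d_c\delta')u_c$ with a fresh center $\omega_c$. Both labels are $+1$.
4. *Probes.* For each $j\le J$ and $\sigma=\pm1$, take $N^3$ points $\sqrt{1-\rho^2/n^2}\,\omega+\sigma\rho u_j/n$ with fresh $\omega$. Their label is $\sigma$.

Each non-probe has mass $w_0$, for a total of $O(n^{-1/4})$. The probes share the remaining mass equally. Only the source labels depend on the specification. Set
$$t_1=\frac1{2w_0\delta},\qquad t_2=\frac1{2w_0\delta'},\qquad L_0=\frac{2w_0\delta'^2n^2}{\rho^2}.$$

**Step 3: Typical samples.** Call a sample *typical* if:

- every non-probe has empirical frequency $(1\pm n^{-1/16})w_0$;
- no probe is repeated;
- each probe class $(j,\sigma)$ has frequency $1/(2J)\pm n^{-1/8}$.

Since $Nw_0\ge n^{1/4}$, Chernoff and union bounds show that the sample is typical with probability tending to one. Let $\Omega_j$ be the unsampled probes of channel $j$. Its probability tends to $1/J$.

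Fix a typical sample, a specification and an architecture $i$, and omit the index $i$ where possible. We let $\delta'\to0$ first, then $\delta\to0$. In Steps 4 and 5, $O(\cdot)$ and $o(\cdot)$ refer to the subsequent limit $n\to\infty$. They are uniform over typical samples, specifications, architectures and $\tau\in[\varepsilon,\infty]$.

**Step 4: Test predictions.** By Lemma B.2(b), sending $\delta'\to0$ merges the quiet pairs, uniformly in time. Apply Lemma B.2(a) to the source pairs at time $\tau t_1$. The limiting coefficients satisfy $A\alpha+B\beta=\bar y$. Put
$$E=\frac\gamma n\sum_{l\text{ source}}\beta_ld_lu_l=\frac\gamma s\sum_k(1-e^{-sk\tau})U_k+o(1). \tag{12}$$
Here $d_l$ and $u_l$ are the spacing and direction of source $l$, and we used $\tilde w_l=2w_0(1+o(1))$.

Each source center is orthogonal to every other site. Hence $(B\beta)_l=n\langle E,x_l\rangle$, except for an extra term $B_{ll}\beta_l\in[-1,1]$ at source centers. Absorb that term into the label and call the result $y'_l$, so that $|y'_l|\le2$.

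Call the non-screen sites the *bulk*. There are $(1+o(1))N$ of them. The $V$-component of bulk site $l$ is $\xi_l/n$, where $\xi_l=\sigma\rho u_j$ for a probe and $\xi_l=0$ for a center. Distinct bulk sites have inner products $O(n^{-2})$. By typicality, the bulk means of $y'_l$ and $\xi_l$ are $o(1)$.

Let $\alpha_P$ collect the screen coefficients, and define
$$\zeta=\Theta(0)\sum_l\alpha_l,\qquad v=E+\frac\gamma nP\alpha_P,\qquad Z=1+|\zeta|+\frac{\|\alpha_P\|}n+\max_{l\in\text{bulk}}|\alpha_l| .$$
The equations at the screens, divided by $n$, read
$$\Gamma\alpha_P/n+P^\top E=O\big(Z(n^{-1}+Nn^{-2})\big)=o(Z). \tag{13}$$
Since $\Theta^\circ(z)=\gamma z+O(z^2)$, the equation at bulk site $l$ reads
$$\Theta^\circ(1)\alpha_l+\zeta+\langle v,\xi_l\rangle=y'_l+o(Z), \tag{14}$$
with an error of the same size.

By the definition of $\zeta$, the bulk mean of $\alpha_l$ is $O(nZ/N)=o(Z)$. Averaging (14) therefore gives $\zeta=o(Z)$. Equation (13) bounds $\alpha_P/n$, and hence $v$, by $O(1)+o(Z)$. Equation (14) then gives the same bound for each bulk coefficient. Thus $Z=O(1)+o(Z)$, so $Z=O(1)$.

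We conclude from (12) and (13) that $\zeta=o(1)$ and
$$v(\tau)=\sum_k(1-e^{-s_ik\tau})R_iU_k+o(1). \tag{15}$$
At an unsampled probe of class $(j,\sigma)$, the expansion behind (14) applies without the diagonal term. The prediction is $\zeta+\sigma\rho\langle v,u_j\rangle+o(1)$. By (11), its margin is
$$\sum_kh_{ijk}(1-e^{-s_ik\tau})+o(1).$$
Together with (10), this gives (3) in the limit, with error $\varepsilon/2+o(1)$.

**Step 5: Training loss.** Keep $\delta$ fixed and apply Lemma B.2(b) to the quiet pairs, treating each source point as its own site. The vector $A^{-1}\bar y$ in that lemma lists the coefficients $\psi_x$ of the final interpolant $\sum_x\psi_x\Phi(x)$ with the quiet pairs merged.

The center $\omega_c$ is orthogonal to all other sites. Therefore
$$(B^\top A^{-1}\bar y)_c=d_c\,\gamma\Big\langle\sum_x\psi_xx,\ u_c\Big\rangle+B_{cc}\psi_{\omega_c}.$$
Now let $\delta\to0$ and use Step 4 at $\tau=\infty$. The last term becomes $O(1)$. The $V$-component of $\gamma\sum_x\psi_xx$ tends to
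$$nE+\gamma P\alpha_P+\frac\gamma n\sum_{l\in\text{bulk}}\alpha_l\xi_l=n\,v(\infty)+O(N/n)=n\big(v(\infty)+o(1)\big).$$
Since $\tilde w_c=2w_0(1+o(1))$, the limiting value of $L_i(\tau t_2)/L_0$ is
$$\sum_{c=(i',\lambda)}\big(\rho\,d_c\langle v(\infty),u_c\rangle\big)^2e^{-2s_id_c\tau}+o(1)=\sum_\lambda b_{i\lambda}e^{-\lambda\tau}+o(1),$$
by (11) and (15). This gives (4) in the limit.

**Step 6: Choosing the parameters.** Choose $n$ so that all the $o(1)$ errors above are at most $\varepsilon/4$ and the probability bounds in the theorem hold. For this $n$, there are finitely many vectors of sample counts, test points, specifications and architectures. The law of the counts does not depend on $\delta$ or $\delta'$.

We can therefore choose one small $\delta$, and then one small $\delta'$, for which (3) and (4) hold for every typical sample. Decreasing $\delta'$ further ensures $t_2\ge t_1/\varepsilon$ and $L_0\le\varepsilon/N$. ∎

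## C Benchmarks and Search

### C.1 Proof of Corollary 4.4

Put $\tau_*=1+\max_iC_i$ and
$$\ell_i(\tau)=E_i^{(\tau-C_i)/(\tau_*-C_i)}.$$
This is a decaying exponential with $\ell_i(C_i)=1$ and $\ell_i(\tau_*)=E_i$.

Take $J>2/\varepsilon$. Let $g_{ij}(\tau)=-(1-e^{-\tau})$ for $j\le\lfloor r_iJ\rfloor$, and $g_{ij}(\tau)=1-e^{-\tau}$ otherwise. Apply Theorem 4.3 with a sufficiently small accuracy $\varepsilon'$, and use the budget $\tau_*t_2$.

Equation (4) and the monotonicity of the loss give the hitting times and final losses. The final losses are below $1/N$, so no training point is misclassified. The budget is at least $t_1/\varepsilon'$, so (3) gives the test errors. ∎

### C.2 Proof of Corollary 4.5

For every table, use the margin curves of C.1 and any loss curves. Apply Theorem 4.3 to this finite collection with $\varepsilon'<\min\{1/(2J),\ \varepsilon/(B+1)\}$.

Except with probability $(B+1)\varepsilon'$, every rounded test error equals its table entry and the first $B$ inputs avoid the set where the labelings differ. The procedure then behaves exactly as in an ideal experiment. In that experiment, queries return table entries and the $B$ labels come from one fixed labeling.

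In the ideal experiment, all initial information is independent of the table. For a uniform table, each unqueried entry remains uniform given the history, which proves (a). For a single uniformly placed good architecture, its position remains uniform among the unqueried ones until it is found, which proves (b). ∎
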